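\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\vp}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\bw}{\mathbf w}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Wg}{\operatorname{Wg}}
\newcommand{\spec}{\operatorname{sp}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Norm Bounds of Order $N^{-4/3}$ and $N^{-2}$, up to Logarithms,\\ for Quantum Expanders and Higher Tensor Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note sharpens Pisier's estimate \cite{P} for the random sums
$$S=\sum\nolimits_1^n a_j\otimes (U_j\otimes \bar U_j)(1-P).$$
Here the $U_j$ are independent Haar unitaries of size $N$, the operator $U_j\otimes\bar U_j$ acts on $M_N$ by conjugation, $P$ is the projection onto $\CC I$, and the $a_j$ are fixed scalars or matrices. Pisier showed that as $N\to\infty$, in mean and almost surely, $\|S\|$ is asymptotically at most an absolute constant times
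$\max\{\|\sum a_j^*a_j\|^{1/2},\|\sum a_ja_j^*\|^{1/2}\}$. We prove that
\begin{equation}\label{intro}
\|S\|\le \Big\|\sum\nolimits_1^n a_j\otimes\lambda(g_j)\Big\|+C\Big(\frac{\log N}{N}\Big)^{4/3}
\end{equation}
in mean, and almost surely for all large $N$. The constant $C$ depends on the coefficients, and $\lambda$ is the regular representation of the free group $\FF_n=\langle g_1,\dots,g_n\rangle$. By \cite{HP}, the first term is at most twice the above maximum.

More generally, Theorem \ref{main} gives \eqref{intro} for every fixed polynomial with matrix coefficients in the generators and their inverses, with no assumption on the edge of its limiting spectrum. It also covers all irreducible representations of $U(N)$ given by a fixed nonempty pair of partitions. When the partitions have three boxes or more in total, the error drops to $C(\log N/N)^2$. Theorem \ref{opt} shows that the exponent $4/3$ in the almost sure form of \eqref{intro} cannot be increased, even for $a_1=a_2=a_3=1$.

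The leading term in \eqref{intro} is known. Hastings \cite{Ha} found it for the self-adjoint sum with equal coefficients, and Bordenave and Collins \cite{BC2} for all polynomials and all fixed pairs of partitions. Magee and de la Salle \cite{MS}, and then Chen, Garza-Vargas and van Handel \cite{CGH}, let the partitions grow with $N$. What is new here is the error term. The best one we know for general polynomials is $N^{-1/2}$ up to logarithms, obtained for the $U_j$ themselves in \cite{Pa,CGH}. In that case $N^{-2/3}$ is expected \cite[\S1.3.2]{CGH}. Our bounds for two or more boxes lie well below both scales. In contrast with \cite{CGH}, our constants are not uniform in the coefficients.

The proof has two parts. Lemmas \ref{wg}--\ref{key} bound weighted sums of expected characters over long words. Their main point is Lemma \ref{ends}, which bounds the number of long segments in a Weingarten diagram. The vanishing of the terms in which a letter is matched with itself comes from Hastings \cite{Ha} and Magee \cite{M}, and counting diagrams by contracting long segments is the method of Feldheim and Sodin \cite{FS}. The second part uses the matrix-valued non-backtracking operator of Bordenave and Collins \cite{BC1}. Its weights may degenerate at the edge of the spectrum, and Lemma \ref{trans} removes this difficulty.

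\medskip
We now fix the notation. Let $d_1,d_2\ge0$ be integers, and put
$$d=d_1+d_2\ge1,\qquad \nu=3/\min(d,3).$$
Let $Q$ be the orthogonal projection of $(\CC^N)^{\otimes d}$ onto the tensors killed by every contraction of one of the first $d_1$ indices with one of the last $d_2$. Let $\pi(U)$ be the restriction of $U^{\otimes d_1}\otimes\bar U^{\otimes d_2}$ to the range of $Q$. For $N\ge d$, the irreducible components of $\pi$ are exactly those indexed by a partition of $d_1$ and a partition of $d_2$ \cite{K}. If $d_1=d_2=1$, then $Q=1-P$. We define a random representation $V_N$ of $\FF_n$ and its character by
$$V_N(g_j)=\pi(U_j),\qquad \chi(w)=\tr V_N(w).$$
Traces are not normalized. A \emph{letter} is one of the $g_j^{\pm1}$, and $|w|$ is the length of a reduced word $w$. A \emph{polynomial} is a finite sum $F=\sum a_w\otimes w$ with $a_w\in M_k$. For a unitary representation $V$ we write $F(V)=\sum a_w\otimes V(w)$. The positive constants $c,C$ may change from line to line. They depend only on $n$, $d$ and the data specified in each statement. We may always assume $N$ large.

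We write $\Wg_m$ for the Weingarten function of $U(N)$ on $\mathfrak S_m$ \cite{CS}, and $|\sigma|$ for $m$ minus the number of cycles of $\sigma$.

\begin{lem}\label{wg}
If $m\le N/80$, then $|\Wg_m(\sigma)|\le 2N^{-m}(40/N)^{|\sigma|}$.
\end{lem}

\begin{proof}
We use the orthogonality relation \cite{CM}: for any $i_0\le m$,
\begin{equation}\label{rec}
N\Wg_m(\sigma)+\sum\nolimits_{i\ne i_0}\Wg_m((i\,i_0)\sigma)=1_{\sigma(i_0)=i_0}\Wg_{m-1}(\sigma'),
\end{equation}
where $\sigma'$ is $\sigma$ with the fixed point $i_0$ removed. Put $\psi(l)=\max(l^{-2},N^{-1})$ and
$$u(\sigma)=N^{-m}(40/N)^{|\sigma|}\prod\nolimits_{\text{cycles }z}\psi(\text{length of }z),\qquad A_m=\max_\sigma|\Wg_m(\sigma)|/u(\sigma).$$
Let $l$ be the length of the cycle of $i_0$, and divide \eqref{rec} by $Nu(\sigma)$. Since
$$\sum\nolimits_{a=1}^{l-1}\psi(a)\psi(l-a)\le8\psi(l)\sum\nolimits_{a\le l/2}\psi(a)\le14\psi(l),$$
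the transpositions that split this cycle contribute at most $14A_m/40$. Since $\psi$ is nonincreasing, those that merge it with another cycle contribute at most $40mA_m/(N^2\psi(l))\le A_m/2$. So the maximum $A_m$ is attained only at permutations with a fixed point. Taking $i_0$ to be that point gives $A_m\le A_{m-1}+40mN^{-2}A_m$. As $A_0=1$, we get $A_m\le2$.
\end{proof}

Take $h\in\{1,2\}$ oriented polygons, each with a first side, and let $\ell$ be the total number of sides. Every side has an initial and a final \emph{leg}. The initial leg of a first side is a \emph{root}. Let $\iota$ exchange the two legs of each side, and let $\theta$ exchange the two legs at each corner. Each leg $x$ carries $d$ points $(x,1),\dots,(x,d)$, on which $\iota$ and $\theta$ act through the first coordinate.

A \emph{diagram} consists of such polygons and a pairing $\alpha$ of their points into $d\ell$ \emph{arcs}, such that no arc joins a leg $x$ to $x$, $\theta x$ or $\iota x$. For two pairings, $\#(\cdot,\cdot)$ is the number of cycles of their union. For $\eta\in\{\theta,\iota\}$, the cycles formed by $\alpha$ and $\eta$ are the \emph{$\eta$-loops}. The length of a loop is its number of arcs, which is at least $2$. A loop is \emph{short} if its length is $2$, and \emph{long} otherwise. The \emph{defect} is
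$$\Delta=\sum\nolimits_{\text{loops}}\big(\tfrac12\,\text{length}-1\big)=d\ell-\#(\alpha,\theta)-\#(\alpha,\iota).$$
Thus $0\le\Delta\le d\ell$, and the long loops have total length at most $6\Delta$.

The arcs make the set of legs into a graph, whose components we call \emph{cells}. If all arcs of a cell $O$ lie on short $\eta$-loops, then $\eta O$ is a cell, and $\eta$ carries the arcs of $O$ onto those of $\eta O$. A cell with two legs is a \emph{rung}. We write $\omega(\alpha)$ for the number of legs outside rungs. A diagram is a \emph{gluing} if $\omega(\alpha)=0$ and all $\iota$-loops are short. It then glues the sides of the polygons in pairs.

Let $\bw=(w_i)_{i\le h}$ be nontrivial cyclically reduced words, written around the polygons. A side with letter $s$ gives the label $s$ to its initial leg and $s^{-1}$ to its final leg. Both $\theta$ and $\iota$ change the label of every leg. We write $\alpha\sim\bw$ if every arc joins two legs with the same label.

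\begin{lem}\label{exp}
For $\ell\le cN$ we have
$$\E\prod\nolimits_i\chi(w_i)=\sum\nolimits_{\alpha\sim\bw}W(\alpha,\bw),\qquad |W(\alpha,\bw)|\le C(C/N)^{\Delta}.$$
If $d_1=d_2=1$ and $\alpha$ is a gluing, then $W(\alpha,\bw)\ge0$.
\end{lem}

\begin{proof}
We first expand $Q$, in the manner of \cite{M}. A pairing $\sigma$ of the $d$ row indices and $d$ column indices defines an operator on $(\CC^N)^{\otimes d}$. Put $|\sigma|=d-\#(\sigma,{\rm id})$. We claim that
\begin{equation}\label{Q}
Q=\sum q_\sigma\sigma,\qquad q_\sigma=O(N^{-|\sigma|}),\qquad q_{\rm id}=1+O(1/N).
\end{equation}
The vector $\xi=e_1\otimes\dots\otimes e_d$ is in the range of $Q$. By the Weingarten formula, the operator $\Pi=\E\,\pi(U)\xi\xi^*\pi(U)^*$ equals $\sum\Wg_d(\sigma)\sigma$, where $\sigma$ runs over the pairings of entries of $U$ with entries of $\bar U$. We have $\Pi=Q\Pi Q$, and $Q\sigma Q=0$ unless $\sigma\in\mathfrak S_{d_1}\times\mathfrak S_{d_2}$. Hence $\Pi=Qz$, where $z$ is the part of the sum over this group. Both $N^d\Pi$ and $N^dz$ have coefficients as in \eqref{Q}. Since $|\sigma\tau|\le|\sigma|+|\tau|$ for a permutation $\tau$, so do the Neumann series for $(N^dz)^{-1}$ and the product $Q=\Pi z^{-1}$.

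Now write each $\chi(w_i)$ in coordinates, with a factor $Q$ at every corner. The points on a leg labelled $g_j$ are row indices of entries of $U_j$ or $\bar U_j$, and those on a leg labelled $g_j^{-1}$ are column indices. The Weingarten formula gives a sum over the pairings $\alpha$ that respect labels and match unconjugated entries with conjugated ones. We put $W=0$ for other pairings. An arc within one leg is a contraction, and is killed by $Q$. So only diagrams remain.

The term $W(\alpha,\bw)$ is a product of $n$ Weingarten functions times a sum $I(\alpha)$ over indices. The cycles of their arguments correspond to the $\iota$-loops. By Lemma \ref{wg}, the product has modulus at most
$$2^nN^{-d\ell/2}(40/N)^{d\ell/2-\#(\alpha,\iota)}.$$
It therefore suffices to show that $|I(\alpha)|\le C^{\Delta+1}N^{\#(\alpha,\theta)}$.

Insert \eqref{Q} at each corner $t$. A choice of pairings $(\sigma_t)$ replaces $\theta$ by a pairing $\theta'$, and contributes $N^{\#(\alpha,\theta')}\prod q_{\sigma_t}$. Let $p$ be the number of components of the cubic graph formed by $\alpha,\theta,\theta'$. Filling its two-coloured cycles with discs gives a closed surface, of Euler characteristic at most $2p$. This says that
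$$\#(\alpha,\theta')-\sum\nolimits_t|\sigma_t|\le 2p-\#(\alpha,\theta).$$
Call a corner ordinary if all $\theta$-loops through it are short. These $d$ loops are then distinct, and each visits exactly two corners. Suppose that $\sigma_t\ne{\rm id}$ at $i$ ordinary corners. Then at least $i$ of the $\theta$-loops share their component with another one, so $2p\le2\#(\alpha,\theta)-i$. We thus gain a factor $N^{-1}$ at each of these corners. There are at most $6\Delta$ corners that are not ordinary, and summing over $(\sigma_t)$ gives
$$|I(\alpha)|\le C^{6\Delta}(1+C/N)^{\ell}N^{\#(\alpha,\theta)}.$$

Finally let $d_1=d_2=1$, and use an orthonormal basis $(T_a)$ of traceless Hermitian matrices. The pairing permitted in a rung is $\tr(T_aT_b)=\delta_{ab}$. So a permitted gluing whose surface has $v$ vertices has $I(\alpha)=(N^2-1)^v$. All its Weingarten factors are of the form $\Wg_m({\rm id})$. This is a diagonal entry of the inverse of a Gram matrix with diagonal $N^m$, so it is at least $N^{-m}$. Hence
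\begin{equation}\label{pos}
W(\alpha,\bw)\ge(N^2-1)^vN^{-\ell}.\qedhere
\end{equation}
\end{proof}

If all arcs of a rung $O$ lie on short $\eta$-loops, we \emph{link} it to the rung $\eta O\neq O$. Otherwise we call $(O,\eta)$ an \emph{end}. The links arrange the rungs in paths and cycles. A cycle is invariant under $\theta$ and $\iota$, so it contains a root. After discarding the rungs that contain a root we are left with paths, which we call \emph{ladders}. Let $q(\alpha)$ be their number.

\begin{lem}\label{ends}
We have $q(\alpha)\le\nu\Delta+h$. If $d=2$, $h=1$, $\alpha\sim w$ for some $w$, and $\alpha$ is not a gluing, then $q(\alpha)\le\nu\Delta+1/2$.
\end{lem}

\begin{proof}
Give each loop of length $l$ the budget $l/2-1$, so that the total budget is $\Delta$. An end $(O,\eta)$, with $O=\{x,y\}$, is paid by $\eta$-loops as follows.
\begin{itemize}
\item[(a)] Suppose that $\eta O$ is a rung. The loops through the arcs of $O$ alternate between $O$ and $\eta O$, and one of them has length at least $4$. It pays $1/2$ to each of the ends $(O,\eta)$ and $(\eta O,\eta)$. It meets no other rung.
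\item[(b)] Suppose that $\eta O$ is not a rung and that all arcs of $O$ lie on long loops. Each of these $d$ arcs receives $1/6$ from its loop.
\item[(c)] Suppose that $\eta O$ is not a rung and that some arc of $O$ lies on a short loop. Choose an arc of $O$ on a long loop, and let it receive $1/2$.
\end{itemize}
In case (c), the short loop shows that $\eta x$ and $\eta y$ lie in one cell, and this cell is not a rung. So the two neighbours of the chosen arc on its loop lie outside rungs and receive nothing. A loop making a payment of type (c) therefore spends at most $(l-2)/2$. A long loop making only payments of type (b) spends at most $l/6\le l/2-1$. No budget is exceeded.

Every end receives at least $\min(d,3)/6=1/(2\nu)$. So the number $E$ of ends is at most $2\nu\Delta$. If $h'\le h$ roots lie in rungs, then $q(\alpha)\le E/2+h'$, which proves the first assertion.

For the second, suppose that $q(\alpha)>3\Delta/2+1/2$. Then $E=3\Delta$ and the root lies in a rung. Each end receives exactly $1/3$, and every budget is spent. Hence only case (b) occurs, and every long loop consists of three arcs of rungs. Labels alternate along an $\iota$-loop, so its length is even and it is short. The arcs outside rungs lie on short loops only. So the set of legs outside rungs is invariant under $\theta$ and $\iota$. It misses the root, hence it is empty, and $\alpha$ is a gluing.
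\end{proof}

\begin{lem}\label{count}
Let $0<\gamma<1$ and $\Lambda\ge1$. The sum of $\gamma^{\omega(\alpha)}$ over the diagrams with $h$ polygons, defect $\Delta$ and $\ell\le\Lambda$ is at most
$$C^{\Delta+1}(\Delta+1)^{\Delta}\Big(\frac{\Lambda}{\Delta+1}\Big)^{\nu\Delta+h},$$
where $C$ depends on $\gamma$. For the diagrams in the second assertion of Lemma \ref{ends}, $h$ can be replaced by $1/2$.
\end{lem}

\begin{proof}
We first show, with no restriction on $\ell$, that
\begin{equation}\label{maps}
\sum\nolimits_{\alpha\text{ of defect }\Delta}\gamma^{\ell}\le C^{\Delta+1}(\Delta+1)^\Delta .
\end{equation}
The pairings $\theta,\iota$ arrange the points in $hd$ rooted cycles. View each cycle as a face whose sides are the points. Glue these sides according to $\alpha$, matching $\theta$-ends with $\theta$-ends. The result is a map, possibly disconnected or nonorientable, with one root in each face, and it determines the diagram. Its $d\ell$ edges are the arcs and its vertices are the loops. So all degrees are at least $2$, and edges outnumber vertices by $\Delta$.

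Erase the vertices of degree $2$ that carry no root. At most $2\Delta+2d$ vertices and $3\Delta+2d$ edges remain. Choose a spanning forest of this smaller map, and cut each of the other edges, at most $\Delta+2d$ in number, in the middle. There are at most $C^{\Delta+1}$ choices for the resulting plane forest with its roots, cut ends and twists. There are at most $(2\Delta+4d)^{\Delta+2d}$ ways to pair the cut ends. Restoring the erased vertices, with weight $\gamma^\ell$, costs at most $(1-\gamma^{1/d})^{-1}$ per edge. This proves \eqref{maps}.

Now suppose that a ladder contains consecutive rungs $O_0,O_1,O_2,O_3$. The first and last links are made by the same involution $\eta$. Delete the legs of $O_1,O_2$, and let $\eta$ join the corresponding legs of $O_0,O_3$. This gives a diagram with the same $\Delta$, $\omega$ and $q$. Repeat until each ladder has at most three rungs. The final diagram has $\ell'$ sides, with
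$$2\ell'\le\omega+6q+2h\le\omega+C(\Delta+1).$$
By \eqref{maps}, the sum of $\gamma^\omega$ over the possible final diagrams is at most $C^{\Delta+1}(\Delta+1)^\Delta$.

The original diagram is recovered from the final one and the number of deletions in each ladder. These $q$ numbers have sum at most $\Lambda$. With $t=(\Delta+1)/\Lambda\le d+1$, they can be chosen in at most
$e^{t\Lambda}(1-e^{-t})^{-q}\le e^{\Delta+1}(C/t)^q$
ways. Lemma \ref{ends} completes the proof.
\end{proof}

Let $A\ge1$ and $0<\gamma<1$. An \emph{$(A,\gamma)$-weight} is a function $r\ge0$ on nontrivial reduced words such that $r(ww')\le r(w)r(w')$ whenever there is no cancellation in $ww'$, and
$$r(w^{-1})=r(w),\qquad \sup_m\sum\nolimits_{|w|=m}r(w)^2\le A,\qquad r(w)\le A\gamma^{|w|}.$$
If the words of $\bw$ have even lengths, let $\hat r(\bw)$ be the product of the values of $r$ on their $2h$ halves.

\begin{lem}\label{key}
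Let $r$ be an $(A,\gamma)$-weight. There are $c,C$, depending on $r$ only through $A$ and $\gamma$, such that for $0<\delta\le1$ and $1\le\Lambda\le cN\delta^{\nu-1}$,
$$\sum\nolimits_{\bw}\hat r(\bw)\sum\nolimits_{\alpha\sim\bw}|W(\alpha,\bw)|\le C\Lambda^he^{\delta\Lambda}.$$
Here $\bw$ runs over $h$-tuples of nontrivial cyclically reduced words of even lengths, with total length at most $\Lambda$. If $d=2$ and $h=1$, the diagrams other than gluings contribute at most $C\Lambda^{1/2}e^{\delta\Lambda}$.
\end{lem}

\begin{proof}
Fix a diagram $\alpha$ that occurs in the sum. We claim that
\begin{equation}\label{words}
\sum\nolimits_{\bw\sim\alpha}\hat r(\bw)\le C^{\Delta+1}\gamma^{\omega(\alpha)/6}.
\end{equation}
Mark the $2h$ corners that separate the halves. Call a cell regular if it has no leg at a marked corner and its arcs lie on short loops only. At most $6\Delta+8$ cells are irregular.

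Divide the sides into classes, by the equivalence relation generated by having legs in a common cell. The letter on one side determines the letters of its whole class. Every class $z$ has at least two sides, and if it has exactly two, its cells are rungs. Therefore
\begin{equation}\label{excess}
\sum\nolimits_z(|z|-2)\ge\omega(\alpha)/6.
\end{equation}
If a class contains a regular cell $O$, then its cells are $O$ and $\iota O$, and each of its sides has one leg in each. Whenever $O$ and $\theta O$ are both regular cells, join their classes. This creates no cycle, since a cycle would contain a whole polygon and hence a marked corner. So the classes are arranged in chains, possibly of length one. Each chain contains a cell $O$ such that $O$ or $\theta O$ is an irregular cell. Hence there are at most $12\Delta+16$ chains.

A chain of $m$ classes is a disjoint union of at least two intervals of $m$ sides, none crossing a marked corner. They all carry the same word $v$, up to an inversion prescribed by $\alpha$. Select two of these intervals in each chain. The remaining sides form at most $C(\Delta+1)$ intervals not crossing marked corners, and their number is the left side of \eqref{excess}. Use submultiplicativity, and bound $r$ by $A\gamma^{\text{length}}$ on the remaining intervals. We obtain
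$$\hat r(\bw)\le C^{\Delta+1}\gamma^{\omega(\alpha)/6}\prod\nolimits_{\text{chains}}r(v)^2 .$$
The words $v$ determine $\bw$, and summing over them gives \eqref{words}.

By \eqref{words} and Lemmas \ref{exp} and \ref{count}, the diagrams of defect $\Delta$ contribute at most
$$C\Lambda^h\Big[\frac{C\Lambda}{N}\Big(\frac{\Lambda}{\Delta+1}\Big)^{\nu-1}\Big]^\Delta
\le C\Lambda^h2^{-\Delta}\Big(\frac{\delta\Lambda}{\Delta+1}\Big)^{(\nu-1)\Delta}
\le C\Lambda^h2^{-\Delta}e^{\delta\Lambda},$$
provided $c$ is small. The last step uses $\log x\le x/e$ and $\nu\le3$. Now sum over $\Delta$. The last assertion follows in the same way from that of Lemma \ref{count}.
\end{proof}

We turn to the second part of the proof. A \emph{pencil} is a self-adjoint polynomial of degree at most one. For $\|T\|<1$ we use the Poisson kernel
$$\cP(T)=1+\sum\nolimits_{m\ge1}(T^m+T^{*m})=(1-T)^{-1}(1-TT^*)(1-T^*)^{-1}.$$
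It is positive and invertible. For a matrix $b$ with $\|b\|<1$, the inverse $\cP(b\otimes g_j)^{-1}$ is a pencil. The next lemma is a version of the Ihara--Bass argument of \cite{BC1}.

\begin{lem}\label{res}
Let $L$ be a pencil with coefficients in $M_k$ such that $L(\lambda)\ge0$, and let $0<\vp\le1$. Write $(L(\lambda)+\vp)^{-1}=\sum G_w\otimes\lambda(w)$, $G=G_e$ and $b(w)=G^{-1/2}G_wG^{-1/2}$. The following hold with $c>0$ depending on $L$ but not on $\vp$.
\begin{itemize}
\item[\rm(i)] $b(s_1\cdots s_m)=b(s_1)\cdots b(s_m)$ for reduced words. For each letter $s$, we have $b(s^{-1})=b(s)^*$ and $\|b(s)\|\le1-c/\|G\|$.
\item[\rm(ii)] $\sum_we^{c\sqrt\vp|w|}\|b(w)\|^2<\infty$.
\item[\rm(iii)] $G^{1/2}(L+\vp)G^{1/2}=\sum_j\cP(b(g_j)\otimes g_j)^{-1}-(n-1)$.
\item[\rm(iv)] Put $\beta_s=b(s)\otimes\sum_{t\ne s^{-1}}e_{st}\in M_k\otimes M_{2n}$, with matrix units indexed by letters. Let $V$ be a finite dimensional unitary representation. If $\sum_s\beta_s\otimes V(s)$ has spectral radius less than $1$, then $L(V)+\vp>0$.
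\end{itemize}
\end{lem}

\begin{proof}
(i) The operator $L(\lambda)+\vp$ is a nearest neighbour operator on a tree. Let $R$ be its inverse. If a vertex $y$ separates $x$ from $z$, then $R_{xz}-R_{xy}R_{yy}^{-1}R_{yz}=0$. Indeed, by the Schur complement formula, this is the $(x,z)$ entry of the inverse of the compression to the tree with $y$ removed. This gives the product formula, and $R=R^*$ gives the formula for adjoints. Compressing $R\ge(\|L(\lambda)\|+1)^{-1}$ to two adjacent vertices gives
$\left(\begin{smallmatrix}1&b(s)\\ b(s)^*&1\end{smallmatrix}\right)\ge c/\|G\|$, and hence the norm bound.

(ii) On $[\vp,\|L(\lambda)\|+1]$, Chebyshev approximation of $1/x$ in degree $m-1$ has error at most $C\vp^{-1}e^{-cm\sqrt\vp}$. A polynomial of that degree in $L$ has no coefficient on words of length $m$. So the same quantity bounds $\|\sum_{|w|=m}G_w^*G_w\|^{1/2}$. Taking traces gives (ii).

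(iii) Write the left side as $l_e+\sum_sl_s\otimes s$. Its inverse is $\sum b(w)\otimes w$. The coefficients of the product at $e$ and at a letter $s$ give $l_e+\sum_tl_tb(t)^*=1$ and then $b(s)+l_s(1-b(s)^*b(s))=0$. Thus, with $T_s=b(s)\otimes s$, the left side is
$$M(T)=1-\sum\nolimits_s(1-T_sT_s^*)^{-1}(T_s-T_sT_s^*).$$
Expanding $\cP(T)^{-1}=(1-T^*)(1-TT^*)^{-1}(1-T)$ gives the same expression for the right side.

(iv) Take $T_s=\tau b(s)\otimes V(s)$ with $0\le\tau\le1$, and suppose that $M(T)\xi=0$. The vectors $\xi_s=(1-T_sT_s^*)^{-1}(T_s-T_sT_s^*)\xi$ satisfy
$$\sum\nolimits_s\xi_s=\xi,\qquad \xi_s=T_s(\xi-\xi_{s^{-1}})=T_s\sum\nolimits_{t\ne s^{-1}}\xi_t .$$
So $(\xi_s)$ is fixed by $\tau\sum\beta_s\otimes V(s)$, which forces $\xi=0$. The Hermitian matrix $M(T)$ is therefore invertible for all $\tau\in[0,1]$. It equals $1$ at $\tau=0$, so it is positive at $\tau=1$.
\end{proof}

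Let $p_w$ be the projection onto the basis vector $\delta_w$ of $\ell_2(\FF_n)$, and define $p_0$ on $\ell_2(\mathbb Z)$ likewise. We call a pencil \emph{transient} if $L(\lambda)\ge c\,(1\otimes p_e)$ for some $c>0$. We shall use repeatedly that, for a positive invertible operator $Z$,
\begin{equation}\label{schur}
Z\ge J^*J\iff JZ^{-1}J^*\le1 .
\end{equation}
For a transient pencil this gives $G\le1/c$, so that $\|b(s)\|$ stays away from $1$ as $\vp\to0$. This fails for some positive pencils, such as $2-g_1-g_1^{-1}$. The next lemma reduces the general case to the transient one.

\begin{lem}\label{trans}
For every pencil $L$ with $L(\lambda)\ge0$ there are a transient pencil $L'$ and a constant $C$ such that, for every unitary representation $V$ and every $\vp>0$,
$$L'(V)\ge-\vp\ \Longrightarrow\ L(V)\ge-C\vp .$$
\end{lem}

\begin{proof}
We start from a decomposition closely related to Lehner's norm formula \cite{L}. By Lemma \ref{res}(iii), $L+\vp=\sum L_j-(n-1)G^{-1}$, where $L_j$ is a pencil in $g_j$ alone. As a function on the unit circle, $L_j$ is positive and its inverse has mean $G$. So $L_j\ge G^{-1}\otimes p_0$ on $\CC^k\otimes\ell_2(\mathbb Z)$, by \eqref{schur}. We have $G^{-1}\le\|L(\lambda)\|+1$. The constant terms of the $L_j$ are positive with bounded sum, and their other coefficients are those of $L$. Letting $\vp\to0$ along a subsequence, we obtain
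$$L=\sum\nolimits_jL_j(g_j)-(n-1)H,\qquad H\ge0,\qquad L_j\ge H\otimes p_0 .$$
If $H=0$, then $L(V)\ge0$ for all $V$ and we take $L'=1$. Otherwise write $H=J^*J$, with $J$ surjective.

For $t>0$ and $|u|=1$ put $R_{j,t}(u)=J(L_j(u)+t)^{-1}J^*$. By \eqref{schur} its mean on the circle is at most $1$. It increases as $t\downarrow0$, so its limit $R_j$ is finite almost everywhere and has mean at most $1$. Since $R_{j,t}(u)$ is rational in $(t,u)$, the limit agrees with a rational function of $u$ outside a finite set. An integrable rational function has no pole on the circle. Also $R_j\ge cJJ^*>0$. Thus $\Theta_j=R_j^{-1}$ is rational, positive and invertible on the whole circle.

By \eqref{schur}, $L_j(u)+t\ge J^*R_{j,t}(u)^{-1}J$. Hence $L_j\ge J^*\Theta_jJ$ on the circle, and in every unitary representation
\begin{equation}\label{dom}
L\ge J^*\Theta J,\qquad\text{where }\Theta=\sum\nolimits_j\Theta_j(g_j)-(n-1).
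\end{equation}
Since $R_j$ has mean at most $1$, we have $\Theta_j\ge1\otimes p_0$. Apply this on each coset $\langle g_j\rangle w$, with origin at the word $w$ that does not begin with $g_j^{\pm1}$. The identity is an origin for all $n$ values of $j$, and every other word for $n-1$ values. So $\Theta(\lambda)\ge1\otimes p_e$, and by translation
\begin{equation}\label{sup}
\sup\nolimits_w\|x(w)\|^2\le\langle\Theta(\lambda)x,x\rangle .
\end{equation}

It remains to replace $\Theta$ by a pencil. Fix $j$ and let $f_m$ be the Fourier coefficients of $-\Theta_j$. The series $\sum_{m\ge2}f_mu^m$ is rational with no pole in the closed disc. So $f_m=\mathsf C\mathsf A^{m-2}\mathsf B$ for $m\ge2$, for some matrices with $\mathsf A$ of spectral radius less than $1$. After a similarity, $\|\mathsf A\|<1$. For small $t>0$, the matrices
$$A_j=\begin{pmatrix}0&t\mathsf C&t^2f_1\\0&\mathsf A&t\mathsf B\\0&0&0\end{pmatrix},\qquad X_j=t^{-1}\begin{pmatrix}1\\0\\1\end{pmatrix}$$
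satisfy $\|A_j\|<1$ and $X_j^*A_j^mX_j=f_m$ for all $m\ge1$. So, with $\cP_j=\cP(A_j\otimes g_j)$, the sum $\Theta_j(g_j)+X_j^*\cP_jX_j$ is constant. It follows that the quadratic form
\begin{equation}\label{form}
\langle\Theta x,x\rangle+\sum\nolimits_j\big\|\cP_j^{-1/2}(y_j+\cP_jX_jx)\big\|^2
\end{equation}
in the variables $(x,y_1,\dots,y_n)$ is that of a pencil $L'$.

In the regular representation, \eqref{form} controls both $\sup_w\|x(w)\|^2$, by \eqref{sup}, and $\|y_j+\cP_jX_jx\|^2$. The coefficients of $\cP_j$ are summable, so it also controls $\|y_j(e)\|^2$. Hence $L'$ is transient. If $L'(V)\ge-\vp$, the choice $y_j=-\cP_jX_jx$ gives $\Theta(V)\ge-C\vp$, and \eqref{dom} concludes the proof.
\end{proof}

\begin{thm}\label{main}
Fix $n$, $d_1,d_2$ with $d=d_1+d_2\ge1$, and a polynomial $F$ with matrix coefficients. Let $\kappa=\frac23\min(d,3)$. There are $c,C>0$, depending on these data only, such that for all $N\ge\max(d,2)$ and $0<\vp\le1$,
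\begin{equation}\label{tail}
\P\{\|F(V_N)\|>\|F(\lambda)\|+\vp\}\le CN^{d+1}\exp(-cN\vp^{1/\kappa}).
\end{equation}
Consequently
\begin{equation}\label{mean}
\E\|F(V_N)\|\le\|F(\lambda)\|+C(\log N/N)^{\kappa},
\end{equation}
and almost surely, for all large $N$,
\begin{equation}\label{as}
\|F(V_N)\|\le\|F(\lambda)\|+C(\log N/N)^{\kappa}.
\end{equation}
If $F$ is self-adjoint, the same statements hold for the maximum of the spectrum in place of the norm.
\end{thm}

The case $d_1=d_2=1$, $F=\sum a_j\otimes g_j$ is \eqref{intro}.

\begin{proof}
For a possibly rectangular polynomial $Z$ put $\tilde Z=\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$. Then $\|Z(V)\|=\max\spec\tilde Z(V)$, so it is enough to treat the maximum of the spectrum of a self-adjoint $F$.

We use the linearization of \cite{P96,L,BC3}. If $F$ has degree at most $2m$, write $F=\Psi^*a\Psi$, where $\Psi$ is the column of all words of length at most $m$ and $a$ is a Hermitian block matrix. Since $\Psi^*\Psi$ is a scalar, $Z=(a+\|a\|)^{1/2}\Psi$ satisfies $Z^*Z=F+t$ for a scalar $t$. Thus
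$$\max\spec F(V)=(\max\spec\tilde Z(V))^2-t$$
for every $V$, and $\tilde Z$ has degree at most $m$. Iterating, we reduce to pencils, at the cost of a constant factor in $\vp$. Now apply Lemma \ref{trans} to $\max\spec F(\lambda)-F$. Since $1/\kappa=\nu/2$, we are left to prove, for a transient pencil $L$, that
\begin{equation}\label{goal}
\P\{L(V_N)+\vp\not>0\}\le CN^{d+1}\exp(-cN\vp^{\nu/2}).
\end{equation}

Take the matrices $\beta_s$ of Lemma \ref{res}, of size $K=2nk$, and put $\beta(s_1\cdots s_m)=\beta_{s_1}\cdots\beta_{s_m}$. This product vanishes unless the word $w=s_1\cdots s_m$ is reduced, and then its norm is at most $\sqrt{2n}\,\|b(w)\|$. Let $\delta=c\sqrt\vp$ with $c$ small. By transience and Lemma \ref{res}(i), there is $\gamma_0<1$, independent of $\vp$, such that
\begin{equation}\label{decay}
e^{2\delta|w|}\|\beta(w)\|\le\sqrt{2n}\,\gamma_0^{|w|}.
\end{equation}
By Lemma \ref{res}(ii), the series $Y=\sum_we^{4\delta|w|}\beta(w)\beta(w)^*\ge1$ converges. Set $\zeta_s=e^{2\delta}Y^{-1/2}\beta_sY^{1/2}$, and define $\zeta(w)$ as a product in the same way. Then $\sum_s\zeta_s\zeta_s^*=1-Y^{-1}$, so
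\begin{equation}\label{row}
\sum\nolimits_{|w|=m}\zeta(w)\zeta(w)^*\le1,\qquad \sum\nolimits_{|w|=m}\tr\zeta(w)^*\zeta(w)\le K .
\end{equation}

Although $Y$ may be badly conditioned, exponential decay survives this change of basis. Diagonalize $Y$ with decreasing eigenvalues. The entries of $\zeta(w)$ on and above the diagonal are then bounded by \eqref{decay}. So the contraction $\zeta(w)$ is within $C\gamma_0^{|w|}$ of a strictly lower triangular matrix. A product of $K$ such triangular matrices is zero. Hence $\|\zeta(w)\|\le1/2$ whenever $|w|=Km_0$, for some $m_0$ independent of $\vp$. Together with \eqref{row}, this shows that
$$r(w)=\max(\|\zeta(w)\|,\|\zeta(w^{-1})\|)$$
is an $(A,\gamma)$-weight, with $A,\gamma$ independent of $\vp$.

Let $B=\sum_s\zeta_s\otimes V_N(s)$. We have
$$\E\tr B^mB^{*m}=\sum\nolimits_{|w|=|w'|=m}\tr(\zeta(w)\zeta(w')^*)\,\E\chi(ww'^{-1}).$$
The terms with $w=w'$ contribute at most $KN^d$. Otherwise write $w=xvy$ and $w'=xv'y$, with the common prefix $x$ and suffix $y$ as long as possible. Then $vv'^{-1}$ is cyclically reduced and conjugate to $ww'^{-1}$. Fix $v,v',|x|,|y|$. We may sum over all $x,y$ of these lengths, since nonreduced products vanish. By \eqref{row}, the resulting coefficient of $\E\chi(vv'^{-1})$ has modulus at most $Kr(v)r(v')=K\hat r(vv'^{-1})$. Lemma \ref{key}, with $h=1$ and $\Lambda=2m$, now gives
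$$\E\tr B^mB^{*m}\le KN^d+Cm^2e^{2\delta m}\qquad\text{if }2m\le cN\delta^{\nu-1}.$$
If $L(V_N)+\vp\not>0$, then $B$ has spectral radius at least $e^{2\delta}$ by Lemma \ref{res}(iv), and so $\tr B^mB^{*m}\ge e^{4\delta m}$. By Markov's inequality this has probability at most $CN^{d+1}e^{-2\delta m}$. The largest permitted $m$ gives \eqref{goal}. If no $m\ge1$ is permitted, \eqref{goal} is trivial. This proves \eqref{tail}.

For $\vp=C(\log N/N)^\kappa$ with $C$ large, the right side of \eqref{tail} is $O(N^{-2})$. Since $\|F(V_N)\|\le\sum\|a_w\|$, we get \eqref{mean}. The Borel--Cantelli lemma gives \eqref{as}, however the different dimensions are coupled.
\end{proof}

\begin{thm}\label{opt}
For each $n\ge3$ there is $c>0$ such that, for all large $N$,
$$\P\Big\{\Big\|\sum\nolimits_1^n(U_j\otimes\bar U_j)(1-P)\Big\|>2\sqrt{n-1}+cN^{-4/3}\Big\}\ge c.$$
Since $\|\sum_1^n\lambda(g_j)\|=2\sqrt{n-1}$, neither \eqref{tail} nor \eqref{as} holds for this sum with an exponent $\kappa>4/3$.
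\end{thm}

\begin{proof}
Take $d_1=d_2=1$, $D=N^2-1$, $\rho=2\sqrt{n-1}$ and $S=\sum V_N(g_j)$. For even $\ell\ge2$ put
$$Z_\ell=(n-1)^{-\ell/2}\sum\chi(g_{j_1}^{-1}g_{j_2}\cdots g_{j_{\ell-1}}^{-1}g_{j_\ell}),$$
where cyclically consecutive indices are distinct. The involutions $I_j=\tilde g_j(V_N)$, in the notation of the preceding proof, satisfy the Ihara--Bass identity
$$\det\big(1-u(1_{i\ne j}I_j)_{i,j}\big)=(1-u^2)^{(n-2)D}\det\big(1-u\textstyle\sum I_j+(n-1)u^2\big).$$
Expanding its logarithm gives, with $T_\ell$ the Chebyshev polynomial,
$$Z_\ell=2\tr T_\ell(|S|/\rho)+(n-2)(n-1)^{-\ell/2}D=2\tr T_\ell(|S|/\rho)-2D\int T_\ell(x/\rho)\,d\mu(x).$$
Here $\mu$ is the spectral measure of the $n$-regular tree. In the variable $x=\rho\cos t$, its density is at most $C\sin^2t$.

We use the weight equal to $(n-1)^{-|w|/2}$ on words with alternating exponents and to $0$ on all others. Let $m=\lfloor N^{2/3}\rfloor$. For $\Lambda=O(m)$, Lemma \ref{key} applies with $\delta=C(\Lambda/N)^2$, and then $\delta\Lambda=O(1)$. Define an even polynomial $f\ge0$ by
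$$f(\rho\cos t)=\Big(\frac{\sin mt}{m\sin t}\Big)^4=\sum\nolimits_{|l|\le4m}\phi_le^{ilt}.$$
The $\phi_l$ vanish for odd $l$, lie in $[0,C/m]$, and have sum $1$. Also $\int f\,d\mu\le Cm^{-3}$. Lemma \ref{key} therefore gives
$$\E\tr f(|S|)=D\int f\,d\mu+\sum\nolimits_{l>0}\phi_l\,\E Z_l\le C_1 .$$
For a fixed integer $y\ge4$ let $g(x)=f(x)T_{2ym}(x/\rho)$. Then
$$\tr g(|S|)=\tfrac12\sum\nolimits_l\phi_lZ_{2ym+l}+o(1),$$
with a deterministic error. Lemma \ref{key} with $h=2$ gives $\E(\tr g(|S|))^2\le C(y)$.

We next bound $\E\tr g(|S|)$ from below. The diagrams other than gluings contribute $O(m^{-1/2})$ by Lemma \ref{key}, and every gluing contributes a nonnegative amount. For each even $\ell\in[ym,3ym]$, keep only the gluings of the pattern $v_1v_2v_3v_1^{-1}v_2^{-1}v_3^{-1}$, rooted anywhere, where the lengths of the $v_i$ are at least $4$, have the same parity, and have sum $\ell/2$. There are at least $c\ell^3$ of them. Each glued graph consists of three paths joining two vertices. It is bipartite and has $\ell/2-1$ vertices. It has at least $c(n-1)^{\ell/2}$ proper edge colourings by $1,\dots,n$, and each colouring gives a compatible word in $Z_\ell$. By \eqref{pos}, each such pair has $W\ge N^{-2}/2$. Hence
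$$\E\tr g(|S|)\ge c_1y^3-o(1),$$
where $c_1>0$ does not depend on $y$.

Fix $y$ with $c_1y^3\ge2C_1+2$, and let $\Omega$ be the event $\|S\|>\rho\cosh(1/(2ym))$. Outside $\Omega$ we have $\tr g(|S|)\le2\tr f(|S|)$. By the Cauchy--Schwarz inequality, for large $N$,
$$2C_1+1\le\E\tr g(|S|)\le2C_1+\big(C(y)\P(\Omega)\big)^{1/2}.$$
So $\P(\Omega)\ge1/C(y)$. Since $\cosh(1/(2ym))-1\ge cN^{-4/3}$, the theorem follows.
\end{proof}

\begin{rem}
For a fixed self-adjoint $F$, the same rate holds at every edge of the spectrum. Almost surely, for large $N$, all eigenvalues of $F(V_N)$ lie within $C(\log N/N)^\kappa$ of $\spec F(\lambda)$. Indeed, projections in $M_k(C^*_\lambda(\FF_n))$ have integer trace \cite{PV}, so $\spec F(\lambda)$ has finitely many gaps $(a,b)$. Apply Theorem \ref{main} to $\pm F$ and to each $(F-a)(b-F)$.
\end{rem}

\begin{rem}
The bounds pass to subrepresentations and to finite direct sums. For each fixed $t\ge1$, they hold with $\kappa=4/3$ for $U^{\otimes t}\otimes\bar U^{\otimes t}$ on the orthogonal complement of its invariant vectors. For each fixed $t\ge3$, they hold with $\kappa=2$ for $U^{\otimes t}$.
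\end{rem}

\begin{rem}
For $d\le3$, $N^{-\kappa}$ has the order $(\dim\pi)^{-2/3}$ of the edge fluctuations of a Gaussian matrix of the same size. We have proved optimality of the exponent only for $U\otimes\bar U$. We do not know whether the logarithm can be removed, or whether $\kappa=2d/3$ is admissible for $d\ge4$. The present method would need words much longer than $N$ for the latter.
\end{rem}

\end{document}
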